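\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PPAD}{\mathsf{PPAD}}
\newcommand{\EOL}{\textsc{End-of-Line}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\clamp}{\operatorname{clamp}}
\newcommand{\br}{\mathsf{br}}
\newcommand{\Turn}{\mathsf{turn}}
\newcommand{\Fork}{\mathsf{fork}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}

\title{The Cost of a Single Clone:\\ Equilibria of Games with One Nontrivial Information Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
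Open games with agency obtain imperfect information from perfect information by cloning decisions. We determine the computational cost of one clone. Consider finite games with perfect recall whose information sets are all singletons, except for one with $m$ nodes and $k$ actions. If $\min(m,k)\le2$, an $\eps$-sequential equilibrium can be found in time polynomial in the size of the game and $\log(1/\eps)$. For all fixed $m,k\ge3$ the problem, with $\eps$ given in binary, is $\PPAD$-complete, even with a fixed number of players and no chance moves. When $m$ is unrestricted, $\eps$-Nash equilibria have the same threshold in $k$: they are $\PPAD$-complete for a perfect information game played in parallel with one three-way decision.
\end{abstract}

\section{Introduction}

Backward induction is the oldest compositional method in game theory. In a finite game of perfect information it assembles an equilibrium from equilibria of the subtrees, in polynomial time and for any number of players~\cite{Kuhn}. At the other extreme, finding an approximate equilibrium of an arbitrary extensive form game with perfect recall is $\PPAD$-complete~\cite{DGP,CDT,Etessami}.

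Open games~\cite{GHWZ,BHZ} aim to build all games, together with their equilibria, from small parts. Capucci, Ghani, Ledent and Nordvall Forsberg~\cite{CGLN} translate extensive form games into \emph{open games with agency}, and their translation confines imperfect information to one operation. They first build the arena of the underlying perfect information tree. They then reparametrise it along a lens $\mathsf{clone}$, which copies one move to all the nodes of an information set. Preferences are attached only afterwards, and they leave open how selection functions interact with such reparametrisations.

For the computation of equilibria, this raises a concrete question: \emph{how much cloning can backward induction absorb?} The general hardness results do not answer it, because their information sets grow in size or number with the instance. One might hope that a bounded amount is harmless, since cloning a decision with $k$ actions adds only $k-1$ real unknowns.

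This paper answers the question for one clone. Say that a game has \emph{type $(m,k)$} if it has perfect information except at one information set, which has $m$ nodes and $k$ actions. Throughout, games have perfect recall, strategies are behavioural, and the accuracy $\eps$ is written in binary, so it may be exponentially small.
\begin{itemize}
\item Finding an $\eps$-sequential equilibrium takes polynomial time if $\min(m,k)\le2$ (Theorem~\ref{th:easy}). It is $\PPAD$-complete for every other fixed type (Theorem~\ref{th:seq}). Three indistinguishable nodes therefore make the problem as hard as it is for arbitrary games.
\item When $m$ is unrestricted, finding an $\eps$-Nash equilibrium takes polynomial time for $k\le2$ and is $\PPAD$-complete for every fixed $k\ge3$ (Theorem~\ref{th:nash}). The hard games are parallel composites of a perfect information game and a single decision.
\item Unless $\PPAD$ has polynomial-size circuits, the problem for type $(3,3)$ stays hard after any preprocessing of the perfect information part into a summary of polynomial size (Corollary~\ref{cor:summary}).
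\end{itemize}
The hard games have a fixed number of players and no chance moves. To our knowledge, no hardness result was known for finding an equilibrium when the number of nodes with imperfect information is bounded.

The closest earlier work concerns other games with low-dimensional feedback. Fixed point problems are hard in dimension two~\cite{ChenDeng}. Mehta~\cite{Mehta} encoded them as triangular complementarity problems with low-rank feedback, to prove that bimatrix games of rank three are hard. Games of rank one can be solved by bisection~\cite{AGMS}. Deligkas, Fearnley and Savani~\cite{DFS} used piecewise linear circuits of constant width for polymatrix games on trees. We borrow the bit extraction and bit packing of~\cite{Mehta,DFS}.

Game trees present a further obstacle. The probability with which a player takes a move does not affect the incentive to take it, so our triangular systems have zero diagonal and do not evaluate circuits by themselves. One of the two dimensions of feedback has to be spent on driving the computation. This seems to leave a one-dimensional problem, which bisection would solve. We recover the missing dimension by folding the path of the computation into two stacks with exponentially many cells.

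\paragraph{Outline of the paper.}
Section~\ref{sec:games} defines the problems and proves the upper bounds. Section~\ref{sec:cent} shows how a perfect information game can run a program, and Section~\ref{sec:ops} develops operators for writing programs. Section~\ref{sec:trans} contains the translation from $\EOL$ to games. Section~\ref{sec:conc} lists what remains open.

\paragraph{Notation.}
We write $[n]=\{0,\dots,n-1\}$, $\Delta X$ for the distributions on $X$, $e_r$ for a basis vector, and $\ind{\cdot}$ for an indicator. We put $\clamp(y;a,b)=\max(a,\min(y,b))$, coordinatewise on vectors. In bounds $2^{\pm\poly}$, the exponent is polynomial in the size of the input under discussion.

\section{Extensive form games with a single clone}\label{sec:games}

\paragraph{Games and equilibria.}
A \emph{game} is an explicitly given finite extensive form game with perfect recall, rational payoffs, and positive rational probabilities at chance nodes.

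\begin{definition}
A game has \emph{type $(m,k)$} if it has an information set $I$ with $m$ nodes and $k$ actions, and all its other information sets are singletons.
\end{definition}

In the language of~\cite{CGLN}, such a game is a perfect information arena reparametrised along one diagonal $[k]\to[k]^m$. That paper works with pure strategies. We use behavioural strategies so that equilibria exist.

\begin{definition}
A profile is an \emph{$\eps$-Nash equilibrium} if no player can gain more than $\eps$ by deviating. It is an \emph{$\eps$-sequential equilibrium} if it is fully mixed and no player can gain more than $\eps$ by deviating from any one of their information sets onwards, conditionally on reaching that set.
\end{definition}

The second notion implies the first. Its limits as $\eps\to0$ are the strategy profiles of sequential equilibria~\cite{KW,MR}.

The class $\PPAD$~\cite{Pap} has the following complete problem, $\EOL$. We are given circuits $S,P:[N]\to[N]$, where $N=2^b$. There is an edge $u\to v$ when $u\ne v$, $S(u)=v$ and $P(v)=u$. Vertex $0$ has an outgoing edge and no incoming edge. The task is to find an \emph{end}: another vertex whose indegree and outdegree differ.

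\paragraph{Backward induction through a small clone.}
For the upper bounds we smooth the best responses, as in quantal response equilibrium~\cite{MP}.

\begin{theorem}\label{th:easy}
For games of type $(m,k)$ with $\min(m,k)\le2$, an $\eps$-sequential equilibrium can be computed in time polynomial in the size of the game and $\log(1/\eps)$. For arbitrary games the problem is in $\PPAD$.
\end{theorem}

\begin{proof}
Rescale the payoffs to $[0,1]$ and $\eps$ accordingly, and assume $\eps<1$. Let $n$ be the number of nodes and $\delta=\eps/(4n)$. For a vector $v$ of action values put
\[
\br(v)=(1-\delta)\,\Pi(v/\delta)+\delta\cdot\text{uniform},
\]
where $\Pi$ is Euclidean projection onto the simplex. The projection is supported on actions within $\delta$ of the best. Thus $\br$ is fully mixed, is $1/\delta$-Lipschitz, and loses at most $2\delta$. For a fully mixed profile, perfect recall makes the conditional gain of a deviation an expected sum of at most $n$ one-step gains~\cite{HJS}. It therefore suffices to find a fully mixed profile that agrees with $\br$ at each information set, up to $\delta$ in the $1$-norm.

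Applying $\br$ at all information sets at once gives a self-map of the polytope of profiles with all probabilities at least $\delta/n$. This map is computable in polynomial time and $2^{\poly}$-Lipschitz. For such maps, finding a point that moves by at most a given amount is in $\PPAD$~\cite{EY}. This standard argument (see also~\cite{Etessami}) proves the second claim.

For the first, fix $x\in\Delta[k]$. Run backward induction using $x$ at the nodes of $I$ and $\br$ at all other decision nodes. Let $\phi(x)\in\Delta I$ be the resulting conditional distribution on $I$. By perfect recall no node of $I$ lies below another, so the values of the actions at the nodes of $I$ form a $k\times m$ matrix $V$ independent of $x$. Put $\psi(\beta)=\br(V\beta)$. We need an approximate fixed point of $\psi\circ\phi$.

Each level of the tree multiplies Lipschitz constants by at most $(n/\delta)^{O(1)}$, and $I$ is reached with probability at least $2^{-\poly}$. Hence $\phi$ and $\psi$ are $2^{\poly}$-Lipschitz and can be evaluated to polynomially many bits in polynomial time. One of $\psi\circ\phi$ and $\phi\circ\psi$ is a self-map of an interval or a point, so bisection finds a point that it moves by at most $2^{-\poly}$. In the second case, applying $\psi$ gives such a point for $\psi\circ\phi$. One further application of $\psi\circ\phi$ makes the point fully mixed.
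\end{proof}

\section{Centipedes with feedback}\label{sec:cent}

\paragraph{Centipedes.}
A \emph{centipede} is a perfect information game with nodes $1,\dots,n$ and leaves $0,\dots,n$. Play starts at node $n$. The owner $p_j$ of node $j$ either \emph{exits} to leaf $j$ or \emph{passes} to node $j-1$. Passing at node $1$ leads to leaf $0$. Leaf $l$ carries a payoff vector $u^l$. For weights $\mu$ on the leaves, put
\[
E_j(\mu)=\sum_{l<j}\mu_l\,\bigl(u^l_{p_j}-u^j_{p_j}\bigr).
\]
If $\mu$ is the outcome distribution of a profile, then $E_j$ is the probability of passing node $j$ times the conditional advantage of passing there.

\begin{definition}
A \emph{centipede with feedback} is a centipede together with two linear forms $F_1(\mu),F_2(\mu)$. The owners of nodes $1$, $2$ and $n$ own no other node, and:
\begin{enumerate}
\item[(C1)] $E_n=T\mu_0-\mu_1$ for some $T\ge1$;
\item[(C2)] for $3\le j\le n-1$, the coefficients of $\mu_0$ and $\mu_1$ in $E_j$ are at least $1$, and that of $\mu_{j-1}$ is $-1$;
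\item[(C3)] the coefficients of $\mu_{n-1}$ and $\mu_n$ in both $F_1$ and $F_2$ are $-1$.
\end{enumerate}
Put $W_j=-F_j$ for $j=1,2$, and $W_j=E_j$ for $j\ge3$. A \emph{$\theta$-solution} is a vector $\mu\ge0$ with $\mu_0=1$ such that
\[
W_j(\mu)\ge-\theta\quad\text{and}\quad\mu_jW_j(\mu)\le\theta\qquad(1\le j\le n).
\]
A \emph{solution} is a $0$-solution.
\end{definition}

\begin{lemma}\label{lem:round}
For a suitable $\theta=2^{-\poly}$, a rational $\theta$-solution can be turned into a solution in polynomial time.
\end{lemma}

\begin{proof}
For each $j$, one of $\mu_j$ and $W_j$ is at most $\sqrt\theta$. Add the equation setting that one to zero to the system $\mu_0=1$, $\mu\ge0$, $W\ge0$. The resulting linear system is satisfied up to $\sqrt\theta$. An infeasible rational system has a Farkas certificate of polynomial size~\cite{Schrijver}, so it cannot be satisfied up to a sufficiently small $2^{-\poly}$. Our system is therefore feasible, and linear programming solves it.
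\end{proof}

\paragraph{Programs.}
In a solution, $\mu_{j+1}$ can be positive only if $\mu_j$ has grown far enough to make the next player indifferent. We read this as control passing up the centipede, and describe it by a small programming language.

\begin{definition}
A \emph{program} acts on finitely many real registers. They include a register that always holds $1$, a \emph{time} $s$, and two \emph{outputs} $o=(o_1,o_2)$. The time is an arbitrary element of $[0,T]$, for a given integer $T\ge1$, and never changes. The other initial values are given rationals. The program is a list of instructions of two kinds.
\begin{itemize}
\item An \emph{assignment} $r:=f$, where $f$ is a linear form in the registers and $r$ is not an output.
\item A \emph{walk}, given by constant vectors $d_1,\dots,d_a$ with $a\le7$, and linear forms $\ell_1,\dots,\ell_{a-1},Z$ with $Z(d_a)=-1$. From a state $\rho$, it describes the path that moves successively by $\ell_1(\rho)d_1,\dots,\ell_{a-1}(\rho)d_{a-1}$ and then follows the ray in direction $d_a$.
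\end{itemize}
A \emph{run} executes the instructions in order. At a walk it jumps to any point of the path where $Z\ge0$, whatever the values of $Z$ on the way, and it must stop there if $Z>0$. It may also stop before any instruction. It is \emph{complete} if it executes all instructions and ends every walk with $Z=0$. Its \emph{output} is the final value of $o$. We require that all $\ell_i$ and $Z$ are nonnegative whenever a run arrives at a walk.

The program is \emph{admissible} if:
\begin{enumerate}
\item[(A1)] $o=(0,1)$ initially, and every complete run has output $(0,-1)$;
\item[(A2)] every run with $s=0$ has output $o_1\ge0$, and every run with $s=T$ has output $o_1\le0$.
\end{enumerate}
\end{definition}

\paragraph{From programs to centipedes.}
Each register will be a player, who owns many nodes. This use of agency is what keeps the number of players fixed.

\begin{proposition}\label{prop:compile}
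From an admissible program with $R$ registers one can construct, in polynomial time, a centipede with feedback with $R+14$ players. Any rational solution of it yields, in polynomial time, a run with output $(0,0)$.
\end{proposition}

\begin{proof}
Add registers $Q_1,\dots,Q_7,X,Y,C,C'$, initially $0$. The players are the registers and the three owners of nodes $1,2,n$. Until the last step, payoff vectors refer to the register players only.

\emph{Legs.} Let $u^0$ be the initial state with $s=0$, and let $u^1=e_s$. We add further leaves in order, maintaining an offset vector $c$ that starts at $0$. For the leaves built so far, define the mass $M=\sum_l\mu_l$ and the state $\rho=\sum_l\mu_lu^l-Mc$. After leaves $0$ and $1$, with $\mu_0=1$, this is the initial state with $s=\mu_1$.

A \emph{leg} consists of a vector $d$, a \emph{guard} register $q$ with $d_q=-1$, and an integer $L\ge0$. It adds a leaf $j$ with $u^j=c+(L+1)d$, replaces $c$ by $c'=c+Ld$, and gives node $j+1$ to $q$. The new state is
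\begin{equation}\label{eq:leg}
\rho'=\rho+(\mu_j-LM)\,d .
\end{equation}
The next leg will always have a direction with $q$-coordinate zero. Then $u^{j+1}_q=c'_q$, so $E_{j+1}=\rho'_q$. In a solution, therefore, $\rho'_q\ge0$, and $\mu_{j+1}=0$ unless $\rho'_q=0$.

A leg is \emph{short} if $L=0$. It is \emph{long} if $L$ is large enough that $c'_r\le u^l_r-1$ for all $l<j$ and all $r$ with $d_r=-1$. We group legs into \emph{blocks}. A block is a long leg followed by zero or more short legs, whose guards all have coordinate $-1$ in the direction of the long leg.

Suppose the first weight of a block is zero. By the choice of $L$, its first guard is positive, so the next weight is zero. The same holds for each of its guards in turn. The first weight of the next block is then zero too. Hence, once a block ends with a positive guard, all later weights up to and including $\mu_{n-1}$ vanish.

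\emph{Assignments.} A \emph{drain} of $q$ is a block with one leg. If its guard ends at zero, then $\rho'=\rho+\rho_qd$ by~\eqref{eq:leg}. So it empties $q$ and adds chosen multiples of the old value of $q$ to other registers. To perform $r:=\sum_qf_qq$, treat each program register $q$ in turn: drain it with $d=-e_q+e_X+f_qe_Y$, and then drain $X$ back into $q$. Finally drain $r$ with $d=-e_r$, and drain $Y$ into $r$.

\emph{Walks.} First assign $Q_i:=\ell_1+\dots+\ell_i$ for $i<a$, and $Q_a:=Z$. Then use one block. Its long leg has guard $C'$ and direction $-e_{C'}-\sum_{i\le a}e_{Q_i}$. Its $i$th short leg, for $1\le i\le a$, has guard $Q_i$ and direction
\[
d_i-\sum_{i\le h<a}e_{Q_h}+Z(d_i)\,e_{Q_a}.
\]
By~\eqref{eq:leg}, the long leg adds the same amount to $C'$ and to each $Q_i$. This amount is nonnegative, because $C'$ was zero. If it is positive, all guards of the block are positive and all short legs have weight zero. We regard the run as stopping before the walk.

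Otherwise the state is unchanged. Let $y_1,\dots,y_a$ be the weights of the short legs. For $i<a$, guard $i$ says $y_1+\dots+y_i\le\ell_1+\dots+\ell_i$. If this is strict, then inductively $y_{i+1}=\dots=y_a=0$. So the weights describe a point of the path. The last guard says that $Z\ge0$ there, and the next weight vanishes unless $Z=0$.

\emph{Assembly.} At the very start, and after every block above, insert a drain with $d=-e_C$. Each direction now vanishes on the preceding guard, as promised. After the last leg add leaf $n-1$ with payoff vector $c$, and leaf $n$ with payoff vector $0$. The owner of node $n$ receives $T$ at leaf $0$, $-1$ at leaf $1$, and $0$ elsewhere. The owners of nodes $1$ and $2$ receive $0$. Writing $d^j$ for the direction of the leg with leaf $j$, put
\[
(F_1,F_2)=\mu_0\,(0,1)+\sum_{j\text{ short}}\mu_j\,(d^j_{o_1},d^j_{o_2})-(\mu_{n-1}+\mu_n)\,(1,1).
\]
Conditions (C1)--(C3) hold by construction. Each leg increases the bit length of the payoffs by a polynomial amount, so the construction takes polynomial time.

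\emph{Solutions.} We have shown that a solution determines a run with $s=\mu_1$, where $s\le T$ by (C1). If control is lost during an assignment, we regard the run as stopping before that instruction. The output satisfies $F_i=o_i-\mu_{n-1}-\mu_n$, and $\mu_{n-1}>0$ only if the run is complete.

If $\mu_n>0$, then $s=T>0$. Hence $F_1=0$ and $o_1>0$, contradicting (A2). So $\mu_n=0$. If $\mu_2=0$, the run stops at once and $F_2=1$, which is impossible. So $F_2=0$, that is, $o_2=\mu_{n-1}$. By (A1) the run is not complete, and thus $o_2=\mu_{n-1}=0$. Finally $o_1=F_1\le0$, with equality if $s>0$. If $s=0$, equality follows from (A2).
\end{proof}

\section{Operators on programs}\label{sec:ops}

Each operator below expands to polynomially many instructions and uses a fixed number of reusable registers.

\paragraph{Piecewise linear arithmetic.}
To compute $\min(y,z)$, choose a constant $\Gamma=2^{\poly}$ bounding $|y|$ and $|z|$ in all runs, and set $r:=-\Gamma$ and $r':=-\Gamma$. Walk for length $y+\Gamma$ raising both $r$ and $r'$, and then raise only $r'$, with $Z=z-r'$. A run can continue only with $r=\min(y,z)$. This gives us $\max$, absolute values and $\clamp$, all without moving the output.

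\paragraph{Tables.}
A \emph{table} is a function $f_t(w)$ computed by a Boolean circuit. Here $t\in\{0,\dots,T\}$, $w$ is a fixed-length tuple of nonnegative integers written in binary, and the values lie in $\frac14\mathbb Z\cap[-2,2]$. We extend it to real times by
\[
f_s(w)=(1-\lambda)f_t(w)+\lambda f_{t+1}(w),\qquad
\lambda=\clamp(3(s-t)-1;0,1),\quad t\le s\le t+1 .
\]

\begin{lemma}\label{lem:table}
A program can compute $f_s(w)$ from $s$ and $w$ without moving the output, using a fixed number of registers and a number of instructions polynomial in $\log T$ and the size of the circuit.
\end{lemma}

\begin{proof}
We use the techniques of~\cite{Mehta,DFS}. The leading digit of an integer $y\in[2^{i+1}]$ is $\clamp(y-2^i+1;0,1)$. Removing leading digits from a copy of a register lets us read any digit of it. We can therefore evaluate a Boolean circuit while keeping all its wire values as the digits of one register.

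For $e\in\{0,1\}$, let $t_e$ be an integer of parity $e$ nearest to $s$, and put $\lambda_e=\clamp(2-3|s-t_e|;0,1)$. Then $f_s=\lambda_0f_{t_0}+\lambda_1f_{t_1}$, where terms of weight zero are ignored. Choose $h$ with $2^h\ge T+3$. To compute $|s-t_e|$, start from $y=s+e$, replace $y$ by $|y-2^i|$ for $i=h-1,\dots,1$, and take $\min(y,2-y)$.

If $\lambda_e>0$, then $z=s+e+1$ is at distance more than $1/3$ from $2\mathbb Z$. For $i=h-1,\dots,1$, read the digit $\clamp(3(z-2^i);0,1)$ and subtract $2^i$ times that digit from $z$. These are exactly the digits of the even number $t_e+e$. We can then compute $\chi_v=\ind{f_{t_e}(w)=v}$ for each of the $17$ possible values $v$, and
\[
\lambda_ef_{t_e}(w)=\sum_vv\,\min\bigl(\lambda_e,\clamp(\chi_v;0,1)\bigr).
\]
If $\lambda_e=0$, the right-hand side is zero whatever was computed for $\chi_v$.
\end{proof}

\paragraph{Moves and turns.}
A \emph{move} to a computed target $o'$ is a walk with four segments, in the directions $\pm e_{o_1}$ and $\pm e_{o_2}$, followed by a ray. The lengths of the segments are the positive and negative parts of $o'_1-o_1$ and $o'_2-o_2$. The ray raises a counter $r$ from $0$, and $Z=1-r$. Along a move, each output changes monotonically.

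Let $\gamma:\mathbb R\to\mathbb R^2$ be the $1$-periodic map that is affine between consecutive multiples of $1/4$, with
\[
\gamma(0)=(0,-1),\quad\gamma(\tfrac14)=(1,0),\quad\gamma(\tfrac12)=(0,1),\quad\gamma(\tfrac34)=(-1,0).
\]
It traverses the unit circle of the $1$-norm at speed $8$. For $\alpha,\beta\in[-2,2]$ with $|\alpha-\beta|\le2$, the operator $\Turn(\alpha,\beta)$ moves successively to $\gamma(\alpha+i(\beta-\alpha)/17)$ for $i=1,\dots,17$. It always ends at $\gamma(\beta)$. \emph{If it starts at $\gamma(\alpha)$, it avoids the origin}, because each move then starts on the circle and has length at most $16/17$.

\paragraph{Forks.}
For $\varphi\in[0,1]$ and a target $o'$, the operator $\Fork(\varphi,o')$ sets two counters $y$ and $\tau$ to zero. It then performs one walk, with $Z=1+2\varphi-y$, along this path:
\begin{enumerate}
\item[(i)] raise $y$ and $\tau$ together by $2$;
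\item[(ii)] take $o$ to $o'$ along the four segments of a move;
\item[(iii)] lower $y$ by $2$ while raising $\tau$ by $2$;
\item[(iv)] raise $y$ and $\tau$ together indefinitely.
\end{enumerate}
A run can continue along three \emph{branches}, with $\tau=1+2\varphi$, $\tau=3-2\varphi$ and $\tau=5+2\varphi$ respectively. The first two exist only if $\varphi\le1/2$. The bit $\clamp(\tau-4;0,1)$ records exactly whether the third was taken.

We use forks in two ways. If $o'=o$, the output never moves. If $\varphi=0$, part (ii) lies where $Z<0$, so no run can stop in it. In that case the output \emph{jumps}: it takes only its old value or $o'$. The first branch keeps the old value and the other two have $o'$.

\section{The translation from End-of-Line to extensive form games}\label{sec:trans}

Fix an instance of $\EOL$ on $[N]$, where $N=2^b$. We first express it as a schedule for moving charge between two stacks. We then write a program in which a unit of charge is a loop of the output around the origin. Finally we close the feedback with one information set.

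\paragraph{Two stacks.}
Each stack $\sigma\in\{\sL,\sR\}$ has cells $w\in[N]$. At an integer time $t$, the cells have contents $a_t(\sigma,w)\in\frac14\mathbb Z\cap[-2,2]$, and the stack has a pointer $\pi_t(\sigma)\in[N]$. We require $a_t(\sigma,w)=0$ for $w<\pi_t(\sigma)$, and call the cell $\pi_t(\sigma)$ the \emph{top} of $\sigma$.

\begin{lemma}\label{lem:schedule}
There is a schedule for $0\le t\le T=O(N^2)$, with contents and pointers computable in polynomial time, that has the following properties.
\begin{enumerate}
\item All cells are empty at time $0$. Each of the first four steps adds $1/4$ to the top of $\sR$ and changes nothing else. The fifth changes nothing.
\item Each later step except the last is of one of two kinds. In a \emph{pointer step}, all contents are integers and stay fixed. In a \emph{transfer step}, the pointers stay fixed, the two tops are congruent modulo $1$ and change by the same amount in $\{0,\pm\frac14\}$, and all other contents are integers and stay fixed.
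\item Before the last step, all contents are integers, and each nonempty cell is $(\sR,w)$ for an end $w$. The last step empties all cells and keeps the pointers.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $\pi(\sR)=0$ and $\pi(\sL)=N-1$. For $0\le u\le N$, put
\[
q_u(i)=\ind{i=0}+\sum_{\text{edges }x\to y,\ x<u}\bigl(\ind{i=y}-\ind{i=x}\bigr)\in\{-1,0,1\}.
\]
After five steps, $\sR$ holds $q_0$ and $\sL$ is empty. Round $u\in[N]$ will replace $q_u$ by $q_{u+1}$.

If there is an edge $u\to v$, put $f(i)=\ind{u\le i}-\ind{v\le i}$. Otherwise put $f=0$. Then $f(-1)=f(N-1)=0$ and $q_{u+1}(i)=q_u(i)+f(i-1)-f(i)$. The round has two sweeps.
\begin{itemize}
\item For $i=0,\dots,N-1$: point $\sR$ at $i$ and $\sL$ at $N-1-i$, and subtract $q_u(i)+f(i-1)$ from both tops. If $i<N-1$, then point $\sR$ at $i+1$ and add $f(i)$ to both tops.
\item For $i=N-1,\dots,0$: point $\sR$ at $i$ and $\sL$ at $N-1-i$, and add $q_{u+1}(i)$ to both tops.
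\end{itemize}
Stage $i$ of the first sweep empties $(\sR,i)$ and leaves $-q_{u+1}(i)$ in $(\sL,N-1-i)$. Stage $i$ of the second empties that cell and leaves $q_{u+1}(i)$ in $(\sR,i)$. Hence cells before a pointer are always empty, and contents stay in $[-2,2]$.

Split each addition or subtraction into exactly eight transfer steps, padding with steps of size zero. The round, sweep and stage can then be read off from $t$, and the formulas above give the contents. Finally, $q_N$ is nonzero exactly at the ends.
\end{proof}

\paragraph{The program.}
We use the table $a_t$, the tables
\[
\vartheta_t=\tfrac14\min(t,4),\qquad \zeta_t=\ind{t\le4},\qquad
\varphi^j_t(\sigma,w)=\ind{\pi_t(\sigma)\ge w+2^j},
\]
and the pair of tables $g_t=\gamma\bigl(a_t(\sR,\pi_t(\sR))\bigr)$. Starting from $o=\gamma(1/2)$, the program is:
\begin{enumerate}
\item $\Turn(1/2,\vartheta_s)$.
\item $\Fork(\zeta_s,g_s)$. Set $\sigma:=\sR$ after the third branch and $\sigma:=\sL$ otherwise. Set $\omega:=\clamp((\tau-1)/2;0,1)$ and $w:=0$.
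\item For $j=b-1,\dots,0$, compute $\varphi:=\varphi^j_s(\sigma,w)$ and perform
\[
\Fork\bigl(\varphi,\ \gamma(0)+\clamp(o-\gamma(0);-2\varphi,2\varphi)\bigr).
\]
Add $2^j$ to $w$ after the third branch. In all cases set $\omega:=\min(\omega,|\tau-3|/2)$.
\item Set $\alpha:=\clamp(a_s(\sigma,w);-2\omega,2\omega)$ and perform $\Turn(\alpha,0)$.
\end{enumerate}
Thus a run chooses a cell and winds around the origin as many times as the cell prescribes. Each fork has one surplus branch, which the register $\omega$ disables. By Section~\ref{sec:ops}, the program has polynomial length and a fixed number of registers.

\begin{proposition}\label{prop:sound}
The program is admissible. A run with output $(0,0)$ stops in line 4, and the value of $w$ on entering that line is an end.
\end{proposition}

\begin{proof}
Condition (A1) is immediate. For $s=0$, line 1 passes through $(1,0)$ and keeps $o_1\ge0$. For $s=T$, it passes through $(-1,0)$ and keeps $o_1\le0$. In both cases all cells are empty, so the output stays at $\gamma(0)$ afterwards. This proves (A2).

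Line 1 avoids the origin. We show that lines 2 and 3 do too, and that line 4 starts with $o=\gamma(\alpha)$ unless $w$ is an end. We distinguish cases by the step of the schedule that contains $s$. Note that in line 3 the target is $o$ if $\varphi=1$ or $o=\gamma(0)$, and is $\gamma(0)$ if $\varphi=0$.

\emph{Transfer steps.} Here $\zeta_s=0$, and all values of $\varphi$ and $\omega$ are $0$ or $1$. Since $\gamma$ is affine between quarter points, $g_s$ is the image under $\gamma$ of the interpolated content of either top. Before iteration $j$ of line 3, call the run \emph{attached} if $\omega=1$ and $w\le\pi(\sigma)<w+2^{j+1}$. On entering line 4, use the same definition with $j=-1$. We claim that attached runs have $o=g_s$ and all other runs have $o=\gamma(0)$.

In line 2 the output jumps. The first branch has $\omega=0$ and $o=\gamma(1)=\gamma(0)$. The other two are attached and have $o=g_s$. In line 3, an unattached run stays unattached and its output does not move. For an attached run, $\varphi$ is digit $j$ of the pointer. If this digit is $1$, only the third branch exists, the output does not move, and the run stays attached. If it is $0$, the output jumps. The first branch then stays attached with $o=g_s$, and the other two are unattached with $o=\gamma(0)$. This proves the claim, and shows that no run stops at the origin in lines 2 and 3.

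In line 4, an attached run has selected the top, and $\alpha$ is its content. An unattached run has $\omega=0$ or has selected another cell, so $\alpha$ is an integer. In both cases $o=\gamma(\alpha)$.

\emph{The first four steps.} Here $\zeta_s=1$, and line 1 ends at $\gamma(\vartheta_s)=g_s$. Line 2 does not move the output, and its only branch is attached with $\sigma=\sR$. The previous argument applies to lines 3 and 4.

In all remaining cases, line 1 ends at $\gamma(0)$ and $g_s=\gamma(0)$. The output stays there until line 4, so it suffices to examine whether $\alpha$ is an integer.

\emph{The fifth step.} If $\sigma=\sL$, the stack is empty and $\alpha=0$. If $\sigma=\sR$, line 2 sets $\omega=1$. The pointers are fixed, so $\omega$ stays in $\{0,1\}$ and $\alpha$ is an integer.

\emph{Pointer steps.} The contents are integers, so $\alpha$ is an integer if $\omega\in\{0,1\}$. Otherwise, since $\zeta_s=0$, the run took the first or second branch of some fork in line 3 with $\varphi>0$. The selected cell then lies before the pointer at one of the two endpoints of the step. It is therefore empty throughout the step, and $\alpha=0$.

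\emph{The last step.} The pointers are fixed and $\zeta_s=0$. By Lemma~\ref{lem:schedule}, $\alpha=0$ unless $w$ is an end.
\end{proof}

Propositions~\ref{prop:compile} and~\ref{prop:sound}, with Lemma~\ref{lem:round}, give a centipede with feedback that has a fixed number of players and whose $2^{-\poly}$-solutions reveal ends. Fix it. Let $H\ge1$ bound the absolute values of its payoffs and of the coefficients of $F_1,F_2$, and put $K=10H$. In the next two proofs, $\eps=2^{-\poly}$ is chosen last, small enough in terms of the other constants.

\paragraph{Sequential equilibria.}
We close the feedback with a player who guesses where they are, as the imitator does in an imitation game~\cite{MT}.

\begin{theorem}\label{th:seq}
There is a constant $P_0$ such that, for all fixed $m,k\ge3$, finding an $\eps$-sequential equilibrium of a game of type $(m,k)$, with $\eps$ given in binary, is $\PPAD$-complete. This holds even for games with at most $P_0$ players and no chance moves.
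\end{theorem}

\begin{proof}
Membership is part of Theorem~\ref{th:easy}. For hardness, first take $m=k=3$. Put two new players $A_1,A_2$ in front of the centipede, and replace leaf $0$ by a node $v_0$:
\[
\begin{array}{ccccccccccc}
A_1&\to&A_2&\to&n&\to&\cdots&\to&1&\to&v_0\\
\downarrow&&\downarrow&&\downarrow&&&&\downarrow\\
v_1&&v_2&&\text{leaf }n&&&&\text{leaf }1
\end{array}
\]
The information set is $I=\{v_0,v_1,v_2\}$. Its owner, the \emph{guesser}, names one of the three nodes and receives $1$ if correct. The game then ends. Write $x=(x_0,x_1,x_2)$ for the mixed guess. We specify payoffs at nodes of $I$ by their expectations, which are affine in $x$.

The centipede players keep their payoffs, except that the owner of node $i\in\{1,2\}$ receives $x_i-x_0$ at $v_0$. At each leaf $l$, including $v_0$ as leaf $0$, player $A_i$ receives the coefficient of $\mu_l$ in $F_i$. At $v_i$, player $A_i$ receives $K(x_0-x_i)$. All other payoffs are zero.

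Take an $\eps$-sequential equilibrium. Let $r_i$ be the probability of reaching $v_i$, and $r^*=\max_ir_i$. Let $\mu$ be the distribution on leaves conditional on entering the centipede. One-step optimality gives
\begin{equation}\label{eq:opt}
E_j\ge-\eps,\qquad\mu_jE_j\le\eps,\qquad x_i(r^*-r_i)\le\eps ,
\end{equation}
where now $E_i=\mu_0(x_i-x_0)$ for $i=1,2$. The advantage of passing for $A_i$ is
\[
G_i=\kappa_iF_i(\mu)+K(x_i-x_0),
\]
where $\kappa_2=1$ and $\kappa_1$ is the probability that $A_2$ passes. By (C1), (C2) and~\eqref{eq:opt}, $\mu_l\le2H\sum_{h<l}\mu_h+\eps$ for $1\le l\le n-2$. Hence
\begin{equation}\label{eq:mass}
\sum_{l\le n-2}\mu_l\le B(\mu_0+\eps),\qquad B=(2H+2)^n .
\end{equation}
Put $\eta=1/(100HB)$.

\emph{Step 1: $r^*\ge\eta$.} Suppose not. Then each $A_i$ passes with probability at least $1-2\eta$, and $\mu_0\le2\eta$. By~\eqref{eq:mass} and (C3), $F_1,F_2\le-9/10$. Since $G_i\ge-2\eps$, we get $x_i-x_0\ge1/(2K)$ for both $i$. Node $1$ therefore exits with conditional probability at most $2K\eps$, and then node $2$ with at most $4K\eps$. Let $j\ge3$, and suppose every node below $j$ exits with probability at most $4K\eps$. By (C1) and (C2), passing at $j$ is better by at least $1-4K\eps n(2H+1)\ge1/2$. So node $j$ exits with probability at most $2\eps$. By induction $\mu_0\ge1-4K\eps n>2\eta$, a contradiction.

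\emph{Step 2: every $r_i$ is at least $\eta/2$.} Suppose $x_0<1/10$. Then $x_i\ge9/20$ for some $i\in\{1,2\}$. This gives $G_i\ge1$, so $r_i\le\eps$, contradicting~\eqref{eq:opt} and Step 1. Thus $x_0\ge1/10$, and~\eqref{eq:opt} gives $\mu_0\ge r_0\ge\eta/2$. For $i=1,2$, the bound on $E_i$ now gives $x_i\ge x_0-2\eps/\eta\ge1/20$. Hence $r_i\ge\eta/2$.

\emph{Step 3: the feedback.} By Step 2, each $A_i$ uses both moves with probability at least $\eta/2$. So $|G_i|\le2\eps/\eta$ and $\kappa_i\ge\eta/2$. We have
\[
-F_i=\frac{K}{\kappa_i\mu_0}E_i-\frac{G_i}{\kappa_i},
\]
and~\eqref{eq:opt} gives $F_i\le8K\eps/\eta^2$ and $-\mu_iF_i\le8K\eps/\eta^2$. Thus $\mu/\mu_0$ is a $2^{\poly}\eps$-solution, where the factor does not depend on $\eps$. It reveals an end.

For $k>3$, add copies of the guess $v_0$. For $m>3$, add a root at which a new player either enters the game and receives $1$, or moves to one of $m-3$ new nodes of $I$ where everybody receives $0$. This player enters with probability at least $1/2$, so the proof applies with $2\eps$ in place of $\eps$.
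\end{proof}

The proof uses only the guesser's unconditional regret and one-step optimality at singleton nodes. So the hardness does not come from the consistency requirement on off-path beliefs.

\paragraph{Nash equilibria.}
In a Nash equilibrium, a player may exit in response to a threat that is never tested. To exclude this, we let the hidden decision affect every leaf.

\begin{theorem}\label{th:nash}
For every fixed $k\ge3$, finding an $\eps$-Nash equilibrium of a centipede played in parallel with one $k$-action decision, with $\eps$ given in binary, is $\PPAD$-complete. This holds with a fixed number of players and no chance moves. These games have type $(m,k)$, with $m$ unrestricted.
\end{theorem}

\begin{proof}
Membership follows from Theorem~\ref{th:easy}, and by copying actions we may assume $k=3$. Replace every leaf by a node of $I$, owned by a new player, the \emph{referee}. At leaf $l$, the referee receives $0$ for action $0$, and the coefficient of $\mu_l$ in $F_i$ for action $i\in\{1,2\}$. Let $x$ be the referee's mixed action, and put $\xi_i=x_0-x_i$. Add these expected payoffs to those of the centipede:
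\begin{itemize}
\item $-\xi_i$ at leaf $i$, for the owner of node $i\in\{1,2\}$;
\item $-K\xi_1$ at leaf $n$, for the owner of node $n$;
\item $K^{n-l}\xi_2$ at every leaf $l$, for each register player.
\end{itemize}
Take an $\eps$-Nash equilibrium with outcome distribution $\mu$, and put $M_j=\sum_{l<j}\mu_l$. Let $D_j$ be the conditional advantage of passing at node $j$, so that $D_i=\xi_i$ for $i=1,2$. Deviations at node $j$ alone give
\begin{equation}\label{eq:nash}
M_jD_j\ge-\eps,\qquad\mu_jD_j\le\eps .
\end{equation}
The forms $E_j$ below refer to the payoffs before the additions.

Put $\Lambda=K^{n+2}$ and $\eta_l=\Lambda^{l-n-1}$. Since $\sum_l\eta_l<1$, there is a least $l$ with $\mu_l\ge\eta_l$. It satisfies $M_l\le2\mu_l/\Lambda$. We show that $l=0$, by deriving $\mu_lD_l>\eps$ in every other case.
\begin{itemize}
\item Let $l=1$. At node $n$ we have $T\mu_0-\mu_1+M_nK\xi_1\ge-\eps$. Hence $D_1=\xi_1\ge\mu_1/(2K)$.
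\item Let $2\le l\le n-2$. By (C2), the first inequality of~\eqref{eq:nash} at node $l+1$ gives
\[
\mu_l\bigl(-1+(K^{n-l}-K^{n-l-1})\xi_2\bigr)+M_l(2H+K^n)\ge-\eps .
\]
Hence $K^{n-l}\xi_2\ge1/2$. If $l=2$, then $D_l\ge K^{-n}/2$. If $l\ge3$, then $D_l\ge-2H+(K-1)K^{n-l}\xi_2\ge1$.
\item Let $l\ge n-1$. Leaves $0,\dots,n-2$ have total mass at most $2/\Lambda$, so $F_1,F_2\le-1/2$ by (C3). The referee then has $x_1+x_2\le2\eps$, so $\xi_1,\xi_2\ge1/2$. Hence $D_{n-1},D_n\ge1$.
\end{itemize}
So $\mu_0\ge\eta_0$. By~\eqref{eq:nash}, $\xi_i\ge-\eps/\eta_0\ge-\sqrt\eps$ for both $i$. Hence $x_0\ge1/4$, and the referee's optimality gives $F_1,F_2\le4\eps$.

Associate nodes $1$ and $n$ with $\xi_1$, and nodes $2,\dots,n-1$ with $\xi_2$. Fix $i$, and suppose first that $\xi_i\le\sqrt\eps$. Then $x_i\ge1/5$, so $|F_i|\le5\eps$. At each associated node $j\ge3$, we have $|M_jD_j-E_j|\le K^n\sqrt\eps$. So~\eqref{eq:nash} gives the solution conditions there, up to $\eps+K^n\sqrt\eps$.

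Suppose instead that $\xi_i>\sqrt\eps$. Then $\mu_i\le\sqrt\eps$. Consider the associated nodes $j\ge3$ in increasing order. If the earlier associated weights are at most $\sqrt\eps$, then (C1) or (C2) gives $E_j\ge\eta_0/2$. The added payoffs favour passing, so $D_j\ge\eta_0/2$ and $\mu_j\le2\eps/\eta_0\le\sqrt\eps$. The solution conditions again hold approximately at all associated nodes.

Thus $\mu/\mu_0$ is a $2^{\poly}\sqrt\eps$-solution, where the factor does not depend on $\eps$. It reveals an end.
\end{proof}

\paragraph{Summaries of components.}
A compositional solver might analyse a component once, at any cost, and reuse the result in many contexts. For the perfect information part of our games, a summary of polynomial size is unlikely to help.

\begin{corollary}\label{cor:summary}
There are accuracies $\eps_\ell=2^{-\poly(\ell)}$ and games $\mathcal G_\ell(y)$ of type $(3,3)$ and size $\poly(\ell)$ with the following properties. The parameter $y\in[2^\ell]$ occurs only as one player's payoff below one node of $I$. If circuits of polynomial size map each $y$ to an $\eps_\ell$-sequential equilibrium of $\mathcal G_\ell(y)$, then every problem in $\PPAD$ has circuits of polynomial size.
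\end{corollary}

\begin{proof}
Let $y$ encode an instance of $\EOL$ of length $\ell$, padded with isolated vertices so that $b=\ell$. Keep $y$ in one more register, and pass it to the tables as an argument. The instructions then depend only on $\ell$. Choose $\Gamma$, the long legs, $H$ and $\eps$ using the bound $y<2^\ell$. In the game of Theorem~\ref{th:seq}, $y$ now occurs only as the payoff of its register at $v_0$. Composing the assumed circuits with the polynomial-time decoding solves $\EOL$.
\end{proof}

\section{Concluding remarks and future work}\label{sec:conc}

The arena of an extensive form game can be built compositionally, with all imperfect information placed in a final reparametrisation. For a single diagonal $[k]\to[k]^m$, we have determined when approximate sequential equilibria can follow it efficiently: when $\min(m,k)\le2$, and in no other case unless $\PPAD$ is solvable in polynomial time. In particular, a bound on the number of players and on the amount of cloning does not guarantee efficient solvability to high accuracy.

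Three questions remain. First, Theorem~\ref{th:nash} uses an information set with many nodes, and we have not determined the complexity of Nash equilibria when $m,k\ge3$ are both fixed. Second, we have not minimised the number of players. Third, our reductions use exponentially small $\eps$, so they leave room for compositional algorithms whose running time is polynomial in $1/\eps$.

\begin{thebibliography}{99}\small
\bibitem{AGMS} B.~Adsul, J.~Garg, R.~Mehta and M.~Sohoni. Rank-1 bimatrix games: a homeomorphism and a polynomial time algorithm. \emph{STOC}, 2011.
\bibitem{BHZ} J.~Bolt, J.~Hedges and P.~Zahn. Bayesian open games. \emph{Compositionality} 5, 2023.
\bibitem{CGLN} M.~Capucci, N.~Ghani, J.~Ledent and F.~Nordvall Forsberg. Translating extensive form games to open games with agency. \emph{Applied Category Theory}, 2021.
\bibitem{ChenDeng} X.~Chen and X.~Deng. On the complexity of 2D discrete fixed point problem. \emph{Theoretical Computer Science} 410, 2009.
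\bibitem{CDT} X.~Chen, X.~Deng and S.-H.~Teng. Settling the complexity of computing two-player Nash equilibria. \emph{Journal of the ACM} 56, 2009.
\bibitem{DGP} C.~Daskalakis, P.~Goldberg and C.~Papadimitriou. The complexity of computing a Nash equilibrium. \emph{SIAM Journal on Computing} 39, 2009.
\bibitem{DFS} A.~Deligkas, J.~Fearnley and R.~Savani. Tree polymatrix games are PPAD-hard. \emph{ICALP}, 2020. Extended version: arXiv:2002.12119.
\bibitem{Etessami} K.~Etessami. The complexity of computing a (quasi-)perfect equilibrium for an $n$-player extensive form game of perfect recall. arXiv:1408.1233, 2014.
\bibitem{EY} K.~Etessami and M.~Yannakakis. On the complexity of Nash equilibria and other fixed points. \emph{SIAM Journal on Computing} 39, 2010.
\bibitem{GHWZ} N.~Ghani, J.~Hedges, V.~Winschel and P.~Zahn. Compositional game theory. \emph{LICS}, 2018.
\bibitem{HJS} E.~Hendon, H.~J.~Jacobsen and B.~Sloth. The one-shot-deviation principle for sequential rationality. \emph{Games and Economic Behavior} 12, 1996.
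\bibitem{KW} D.~Kreps and R.~Wilson. Sequential equilibria. \emph{Econometrica} 50, 1982.
\bibitem{Kuhn} H.~W.~Kuhn. Extensive games and the problem of information. \emph{Contributions to the Theory of Games II}, 1953.
\bibitem{MP} R.~McKelvey and T.~Palfrey. Quantal response equilibria for extensive form games. \emph{Experimental Economics} 1, 1998.
\bibitem{MT} A.~McLennan and R.~Tourky. Imitation games and computation. \emph{Games and Economic Behavior} 70, 2010.
\bibitem{Mehta} R.~Mehta. Constant rank bimatrix games are PPAD-hard. \emph{STOC}, 2014. arXiv:1402.3350.
\bibitem{MR} R.~Myerson and P.~Reny. Perfect conditional $\eps$-equilibria of multi-stage games with infinite sets of signals and actions. \emph{Econometrica} 88, 2020.
\bibitem{Pap} C.~Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. \emph{Journal of Computer and System Sciences} 48, 1994.
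\bibitem{Schrijver} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\end{thebibliography}

\end{document}
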